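\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb,amsmath,lmodern,geometry,enumitem,cite}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\Pp}{\mathbb P}
\newcommand{\B}{\mathbb B}
\newcommand{\Up}{\mathcal U}
\newcommand{\Lo}{\mathcal L}
\newcommand{\ee}{\mathsf e}
\newcommand{\se}{\mathsf s}
\newcommand{\bs}{\bar\sigma}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{co}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\vol}{vol}

\title{Sample averages of upper-$C^2$ integrands:\\ a trichotomy on semialgebraic convex bodies}
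\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For lower- and upper-$C^2$ normal integrands with $p$-integrable values and curvature, Atenas, Jofr\'e, P\'erez-Aros and Torregrosa-Bel\'en showed that pointwise $p$-th moments of the subgradients on an open convex set yield $p$-integrable local Lipschitz moduli. We determine what survives when these moments are bounded only on the feasible set. Let $1<p<\infty$ and let $K$ be a semialgebraic convex body. Let $\ee$ be the dimension of its set of extreme points, and let $\se$ be the largest such dimension among the affine sections through its interior. For upper-$C^2$ integrands, sample average approximation on $K$ has exactly three worst-case behaviors. If $\se<2p$, it converges at the rate of a sample mean. If $\ee<2p\le\se$, it converges, but can do so arbitrarily slowly. If $2p\le\ee$, its optimal value can tend to $-\infty$ almost surely. For $p=2$, the three cases occur on the positive semidefinite matrices of trace one and orders $3$, $4$ and $5$. In contrast, for lower-$C^2$ integrands and $p=2$, sample solutions have expected suboptimality $O(n^{-1/2})$ on every convex body. We also find the sharp exponent at which the Lipschitz modulus blows up near the boundary of a ball.
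\end{abstract}

\section{Introduction}\label{sec:intro}

Sample average approximation (SAA) replaces the problem of minimizing $F$ over a convex body $K\subset\R^d$ by that of minimizing $F_n$, where
\begin{equation}\label{eq:saa}
F(x):=\int_\Xi\varphi_\xi(x)\,\Pp(d\xi),\qquad F_n(x):=\frac1n\sum_{i=1}^n\varphi_{\xi_i}(x),
\end{equation}
and $\xi_1,\xi_2,\dots$ are independent with law $\Pp$. For nonconvex problems, the usual hypotheses place a supremum over $x$ inside an expectation. Examples are a square-integrable Lipschitz modulus \cite[Chapter~5]{SDR}, a square-integrable H\"older modulus \cite{OT}, and a square-integrable envelope together with a combinatorial condition \cite{NWG}. Stochastic subgradient methods \cite{NJLS,DD} are analyzed with the supremum outside, under bounds of the type
\begin{equation}\label{eq:moment}
\sup_{x\in K}\E\big[\dist(0,\partial\varphi_\xi(x))^p\big]<+\infty
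\end{equation}
with $p=2$. Liu and Tong \cite{LT} showed that a bound of this type also suffices for SAA in strongly convex or regularized convex problems.

Atenas, Jofr\'e, P\'erez-Aros and Torregrosa-Bel\'en \cite{AJPT} connected the two kinds of hypotheses for lower- and upper-$C^2$ normal integrands. The latter class contains the value functions of two-stage programs with smooth costs and compact recourse. When the values and the curvature are $p$-integrable, they proved that pointwise $p$-th moments of the subgradients on an \emph{open} convex set give $p$-integrable local Lipschitz moduli \cite[Corollary~5.3 and Remark~5.4]{AJPT}, and they proposed SAA as a natural application. If the open set contains $K$, the classical theory does apply. However, moment bounds are customarily imposed on the feasible set alone, and then their result controls only the compact subsets of $\inter K$. The aim of this work is to find out how much of it extends to the boundary.

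Our main result, Theorem~\ref{thm:main}, answers this question for SAA when $K$ is semialgebraic and $1<p<\infty$. The answer depends on two integers,
\begin{equation}\label{eq:es}
\ee(K):=\dim\ext K,\qquad
\se(K):=\max\big\{\dim\ext(K\cap L): L\text{ affine},\ L\cap\inter K\ne\emptyset\big\},
\end{equation}
where $\ext$ denotes the set of extreme points. Consider the upper-$C^2$ integrands with $p$-integrable values and curvature that satisfy \eqref{eq:moment}.
\begin{itemize}
\item If $\se(K)<2p$, then $F_n$ converges uniformly at the rate $n^{-\min\{1/2,\,1-1/p\}}$.
\item If $\ee(K)<2p\le\se(K)$, then $F_n$ converges uniformly, but the optimal values and solutions can converge more slowly than any prescribed sequence.
\item If $2p\le\ee(K)$, then the optimal values can tend to $-\infty$ almost surely, while the solutions remain suboptimal by a fixed amount.
\end{itemize}
Both critical cases are included. The ambient dimension does not determine the regime. For $p=2$, all polytopes belong to the first regime, and the Euclidean ball in $\R^5$ belongs to the third. The middle regime never occurs on a ball. It does occur on the $\ell_1$-ball of $\mathbb C^k$ for every $k\ge4$, and on the $4\times4$ positive semidefinite matrices of trace one.

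Two further results complete the picture. On the unit ball, the $L^p$ norm of the Lipschitz modulus at distance $\delta$ from the boundary has worst-case order $\delta^{-\gamma}$, where $\gamma=(d-1)/(p+\min\{p,d-1\})$, up to a logarithmic factor when $p=d-1$. In particular, the conclusion of \cite[Corollary~5.3]{AJPT} itself fails on the closed ball as soon as $d\ge2$. For lower-$C^2$ integrands and $p=2$, on the other hand, SAA solutions have expected suboptimality of order $\sqrt{d\log(ed)/n}$ on every convex body. Thus the two classes, which a change of sign interchanges throughout \cite{AJPT}, behave differently under minimization.

Several of our tools are classical. The upper bounds use the chaining argument of Kolmogorov and Pisier \cite{Pisier}, which in general needs $p>d$. We run it over the vertices of approximating polytopes, as in \cite{BI}, and obtain these from the Yomdin--Gromov lemma. The counterexamples use the farthest-point argument from Straszewicz's theorem \cite[Theorem~18.6]{Rock} and a convex version of the logarithmic cutoff familiar from critical Sobolev embeddings. The idea of forcing all sample functions to misbehave at one common point appears in \cite{SSSS,Feldman} for function values in high dimension, and in \cite{TR} for subdifferentials in fixed dimension. Those examples are uniformly Lipschitz, so in a fixed dimension their values converge at the rate $n^{-1/2}$.

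Section~\ref{sec:prelim} introduces the classes of integrands and the results that we quote. Section~\ref{sec:main} states the trichotomy and proves the upper bounds, and Section~\ref{sec:counter} constructs the counterexamples. Sections~\ref{sec:lip} and~\ref{sec:lower} treat the Lipschitz modulus and the lower-$C^2$ case. Section~\ref{sec:app} computes $\ee$ and $\se$ for some standard feasible sets.

\section{Notation and preliminaries}\label{sec:prelim}

We follow the terminology of \cite{AJPT}. Probability spaces are complete, $\|\cdot\|_p$ is the norm of $L^p_\Pp$, and $\partial$ is the Clarke subdifferential. The closed ball of radius $r$ about $x$ is $\B_r[x]$, and $\B:=\B_1[0]$. A \emph{convex body} is a compact convex set with nonempty interior. Throughout, $p\in(1,\infty)$ and $K\subset\R^d$ is a convex body of diameter $D$. We write $\vartheta:=\min_KF$ and $\vartheta_n:=\min_KF_n$. Positive constants $c,C$ may change from line to line.

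\subsection{Integrands with bounded subgradient moments}

By \cite[Corollary~3.2]{AJPT}, a finite-valued normal integrand is upper-$C^2$ around a point with $p$-integrable curvature modulus if and only if, on a deterministic neighborhood of that point, it is the sum of a finite concave normal integrand and $\frac{\varrho(\xi)}2\|\cdot\|^2$ for some nonnegative $\varrho\in L^p_\Pp$.

\begin{definition}\label{def:class}
The class $\Up_p(K)$ consists of the normal integrands $\varphi:\Xi\times\R^d\to\R$, over any probability space, such that
\begin{enumerate}[label=(\roman*)]
\item $\varphi$ is upper-$C^2$ around every point of $K$ with $p$-integrable curvature modulus;
\item $\varphi(\cdot,\bar x)\in L^p_\Pp$ for some $\bar x\in K$;
\item $\sigma:=\sup_{x\in K}\|\dist(0,\partial\varphi_\xi(x))\|_p<+\infty$.
\end{enumerate}
The corresponding lower-$C^2$ class is $\Lo_p(K):=-\Up_p(K)$.
\end{definition}

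Let $\varphi\in\Up_p(K)$. Since $K$ is compact and convexity is a local property, there exist a nonnegative $\varrho\in L^p_\Pp$ and an open convex set $O\supset K$ on which
\[
h_\xi:=-\varphi_\xi+\tfrac{\varrho(\xi)}2\|\cdot-\bar x\|^2
\]
is almost surely convex. For $\varphi\in\Lo_p(K)$ we use the same notation with $\varphi_\xi$ in place of $-\varphi_\xi$. Set $g_\xi(x):=\dist(0,\partial h_\xi(x))$. This is the supremum of $(h_\xi(x)-h_\xi(y))_+/\|x-y\|$ over the rational $y\in O\setminus\{x\}$, so $g$ is jointly measurable. Dropping $\xi$ from the notation, we have, for $x,y\in K$,
\begin{equation}\label{eq:basic}
h(x)-h(y)\le g(x)\|x-y\|,\qquad \|g(x)\|_p\le\bs:=\sigma+D\|\varrho\|_p .
\end{equation}
Hence $\|h(x)-h(y)\|_p\le2\bs\|x-y\|$. In particular, $F$ is Lipschitz on $K$, and any point of $K$ can serve as $\bar x$. When $\bar x=0$ we also use
\begin{equation}\label{eq:hat}
\hat h:=h-h(0)-\langle v_0,\cdot\rangle\ge0,
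\end{equation}
where $v_0$ is the element of least norm in $\partial h(0)$.

\subsection{Semialgebraic sets}

We use the following standard facts \cite{BCR}. Sets defined from semialgebraic data by first-order formulas, such as $\ext K$, are semialgebraic. For each $k$, a semialgebraic set is a finite disjoint union of semialgebraic $C^k$ manifolds, and a semialgebraic map on an open set is $C^k$ on a dense open subset. For nonempty semialgebraic $X$, the set $\overline X\setminus X$ has smaller dimension than $X$. Injective semialgebraic maps preserve dimension. Note that $\ee(K)\le\se(K)\le d-1$.

\begin{lemma}[Yomdin--Gromov \cite{Gromov,Burguet}]\label{lem:YG}
Given an integer $m\ge0$ and a semialgebraic family of subsets of $[0,1]^d$, there exists $N$ with the following property. Every nonempty member $X$ with $\dim X\le m$ is covered by the images of at most $N$ maps $(0,1)^m\to X$ of class $C^2$ whose partial derivatives of orders one and two are bounded by $1$.
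\end{lemma}

\subsection{Empirical averages}

If the functions $\varphi_\xi$ are continuous on $K$ and $\max_K|\varphi_\xi|$ is integrable, then $F_n\to F$ uniformly on $K$ almost surely \cite[Example~19.8]{vdV}. For rates we use brackets, that is, sets of the form $\{f:f_-\le f\le f_+\}$. Let $\mathcal H$ be a class of measurable functions with $|f|\le H\in L^2_\Pp$ for all $f\in\mathcal H$, and suppose that it is covered by $N(\varepsilon)$ brackets with $\|f_+-f_-\|_2\le\varepsilon$. With $\Pp_n$ the empirical measure,
\begin{equation}\label{eq:bracket}
\E\sup_{f\in\mathcal H}|(\Pp_n-\Pp)f|\le\frac C{\sqrt n}\int_0^{\|H\|_2}\sqrt{1+\log N(\varepsilon)}\,d\varepsilon ,
\end{equation}
and $\mathcal H$ is a Donsker class if the integral is finite \cite[Corollary~19.35 and Theorem~19.5]{vdV}.

\section{The trichotomy and the upper bounds}\label{sec:main}

We now state the main result. Parts (a) and (b) locate the threshold for consistency, and parts (c) and (d) locate the threshold for the existence of a rate.

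\begin{theorem}[Trichotomy]\label{thm:main}
Let $K\subset\R^d$ be a semialgebraic convex body and let $p\in(1,\infty)$.
\begin{enumerate}[label=(\alph*)]
\item If $\ee(K)<2p$, then every $\varphi\in\Up_p(K)$ satisfies $\max_K|\varphi_\xi|\in L^p_\Pp$, and $\max_K|F_n-F|\to0$ almost surely.
\item If $\ee(K)\ge2p$, then there exist $c>0$ and $\varphi\in\Up_p(K)$, with $C^1$ sample functions, such that almost surely $\vartheta_n\to-\infty$ and, for all large $n$, every minimizer $x$ of $F_n$ on $K$ satisfies $F(x)\ge\vartheta+c$.
\item If $\se(K)<2p$, then every $\varphi\in\Up_p(K)$ satisfies
\[
\E\max_K|F_n-F|=O\big(n^{-\min\{1/2,\,1-1/p\}}\big).
\]
If also $p\ge2$, then $\sqrt n(F_n-F)$ converges in distribution in $C(K)$ to a Gaussian process.
\item If $\se(K)\ge2p$, then for every positive sequence $\varepsilon_n\to0$ there exists $\varphi\in\Up_p(K)$, bounded on $\Xi\times K$, such that almost surely, for all large $n$, we have $\vartheta_n\le\vartheta-\varepsilon_n$ and every minimizer $x$ of $F_n$ on $K$ satisfies $F(x)\ge\vartheta+\varepsilon_n$.
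\end{enumerate}
In (b) and (d) the curvature modulus is constant, and $F$ has a unique minimizer on $K$, from which it grows at least quadratically.
\end{theorem}

The upper bounds rest on the fact that a convex function attains its maximum over a polytope at a vertex.

\begin{lemma}[Chaining over vertices]\label{lem:chain}
Let $\varphi\in\Up_p(K)$, let $m<2p$, and let $A\subset K$ be a nonempty compact convex set of diameter at most $\eta$. Suppose that for every $\delta\in(0,1]$ there exists $V\subset A$ with
\begin{equation}\label{eq:poly}
|V|\le C_0\delta^{-m/2},\qquad A\subset\conv V+\delta\eta\B .
\end{equation}
Then $\|\max_A\varphi_\xi-\min_A\varphi_\xi\|_p\le C\bs\eta$, where $C$ depends only on $C_0$, $m$ and $p$.
\end{lemma}

\begin{proof}
Fix $a\in A$ and set $V_0:=\{a\}$. For $k\ge1$, let $V_k$ satisfy \eqref{eq:poly} with $\delta=2^{-k}$. Each $x\in V_k$ is within $2^{1-k}\eta$ of a point $y\in\conv V_{k-1}$, and $h(y)\le\max_{V_{k-1}}h$. By \eqref{eq:basic},
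\[
\max_{V_k}h\le\max_{V_{k-1}}h+2^{1-k}\eta\max_{V_k}g .
\]
Since $h$ is convex and continuous on $A$, we have $\max_{V_k}h\to\max_Ah$. Moreover, $\|\max_{V_k}g\|_p\le|V_k|^{1/p}\bs$. Therefore
\[
\big\|\max_Ah-h(a)\big\|_p\le2C_0^{1/p}\bs\eta\sum_{k\ge1}2^{-k(1-m/(2p))},
\]
and the series converges. Finally, $h(a)-\min_Ah\le\eta g(a)$, and the quadratic $h+\varphi$ oscillates by at most $\varrho D\eta$ on $A$.
\end{proof}

\begin{lemma}\label{lem:approx}
Consider a semialgebraic family of compact convex subsets of $[0,1]^d$ and an integer $m\ge0$. There exists $C_0$ such that every nonempty member $A$ with $\dim\ext A\le m$ satisfies \eqref{eq:poly} with $\eta=\sqrt d$, for all $\delta\in(0,1]$.
\end{lemma}

\begin{proof}
The sets $\ext A$ form a semialgebraic family. Let $\psi$ be one of the $N$ maps given by Lemma~\ref{lem:YG} for $\ext A$. It extends to a map $[0,1]^m\to A$ with Lipschitz derivative. Divide $[0,1]^m$ into cubes of side $1/k$, and write a point $t$ as a convex combination $\sum_i\lambda_it_i$ of the vertices of its cube. The linear terms in Taylor's formula cancel, so $\|\psi(t)-\sum_i\lambda_i\psi(t_i)\|\le Ck^{-2}$.

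Let $V$ consist of the images of all grid vertices under all the maps. Then $|V|\le N(k+1)^m$. The convex set $\conv V+Ck^{-2}\B$ contains $\ext A$, and hence $A$. It remains to take $k$ of order $\delta^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (c)]
For (a), apply Lemma~\ref{lem:approx} to a rescaled copy of $K$ with $m=\ee(K)$, and then Lemma~\ref{lem:chain} with $A=K$. Together with $\varphi(\cdot,\bar x)\in L^p_\Pp$, this gives $H:=\max_K|\varphi_\xi|\in L^p_\Pp$. The uniform law of large numbers follows.

For (c), fix $\eta\in(0,1]$ and tile $\R^d$ by coordinate cubes of diameter $\eta$. The affine hull of a face of such a cube has the form $L=\{x:x_I=b\}$, with $I\subset\{1,\dots,d\}$. It meets $K$ without meeting $\inter K$ only if $b$ lies on the boundary of the projection of $K$ to $\R^I$, which is a null set. After a generic translation of the tiling, every such $L$ that meets $K$ therefore meets $\inter K$.

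Let $A$ be a nonempty intersection of $K$ with one of the cubes, and let $x\in\ext A$. The point $x$ lies in the relative interior of a face of the cube, possibly the cube itself. If $L$ is the affine hull of this face, then $x\in\ext(K\cap L)$. Hence $\dim\ext A\le\se(K)<2p$. After their cubes are mapped onto $[0,1]^d$, all the sets $A$, for all $\eta$, belong to one semialgebraic family. Lemmas~\ref{lem:chain} and~\ref{lem:approx} show that the bracket $[\min_A\varphi,\max_A\varphi]$ has $L^p$ size at most $C\eta$, with $C$ independent of $A$ and $\eta$. At most $C\eta^{-d}$ such brackets cover $\{\varphi(\cdot,x):x\in K\}$. For $p\ge2$, both assertions now follow from \eqref{eq:bracket} and the Donsker property.

For $p<2$, set $M:=n^{1/p}$ and multiply the functions and the brackets by $\mathbf 1_{\{H\le M\}}$. The new brackets have $L^2$ size at most $CM^{1-p/2}\eta^{p/2}$, and the new envelope has $L^2$ norm at most $CM^{1-p/2}$. By \eqref{eq:bracket}, the truncated class contributes at most $CM^{1-p/2}n^{-1/2}=Cn^{1/p-1}$. The remainder contributes at most $2\E[H\mathbf 1_{\{H>M\}}]\le2M^{1-p}\E H^p$, which has the same order.
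\end{proof}

\begin{remark}\label{rem:general}
By the Bronshtein--Ivanov theorem \cite{BI}, every compact convex set in $\R^d$ of diameter at most $\eta$ satisfies \eqref{eq:poly} with $m=d-1$ and $C_0=C_0(d)$. Hence the conclusions of (a) and (c) hold on every convex body, semialgebraic or not, when $d-1<2p$.
\end{remark}

\section{Curved patches and the counterexamples}\label{sec:counter}

The counterexamples place narrow convex spikes at random points of the boundary. We first describe where the spikes can be placed.

\subsection{Curved patches}

\begin{definition}
A \emph{curved patch of dimension $m\ge1$} of $K$ consists of points $x(t)\in K$ and affine functions $\ell_t:\R^d\to\R$, both of class $C^2$ in $t$ near $0\in\R^m$, such that
\[
\ell_t\ge0\ \text{ on }K,\qquad \ell_t(x(t))=0,
\]
and the Hessian of $s\mapsto\ell_0(x(s))$ at $0$ is positive definite. We write $x_0:=x(0)$. The patch is \emph{exposed} if $x_0$ is the only zero of $\ell_0$ in $K$.
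\end{definition}

\begin{lemma}\label{lem:patch}
A semialgebraic convex body $K$ has an exposed curved patch of dimension $\ee(K)$ if $\ee(K)\ge1$, and a curved patch of dimension $\se(K)$ if $\se(K)\ge1$.
\end{lemma}

\begin{proof}
Let $X:=\ext K$ and $m:=\ee(K)\ge1$. Partition $X$ into finitely many semialgebraic $C^3$ manifolds. A piece of dimension $m$ contains a point $a$ outside the closures of the other pieces. Hence $a$ has a small open neighborhood $W$ such that $X\cap W$ is a $C^3$ manifold of dimension $m$.

Since $a$ is extreme, it does not belong to the compact set $\conv(K\setminus W)$. Choose $u$ with $\langle u,a\rangle>\max_{K\setminus W}\langle u,\cdot\rangle$. For large $\lambda$, a point $x_0$ of $K$ farthest from $-\lambda u$ lies in $W$, and it is extreme. With $\theta:=x_0+\lambda u$, the inequality $\|x+\lambda u\|\le\|\theta\|$ reads
\begin{equation}\label{eq:strong}
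\langle\theta,x_0-x\rangle\ge\tfrac12\|x-x_0\|^2\qquad\text{for all }x\in K.
\end{equation}
Parametrize $X$ near $x_0$ by the local inverse $t\mapsto x(t)$ of the projection to its tangent space. This map is semialgebraic and $C^3$. Let $\theta_t$ be the projection of $\theta$ to the normal space of $X$ at $x(t)$, and set $\ell_t(x):=\langle\theta_t,x(t)-x\rangle$. By \eqref{eq:strong}, we have $\theta_0=\theta$, and $s\mapsto\ell_0(x(s))$ has a positive definite Hessian at $0$.

Choose an open ball $T$ about $0$ such that $s\mapsto\ell_t(x(s))$ has a positive definite Hessian on $T$ for every $t\in T$. This function and its gradient vanish at $s=t$, so $\ell_t\ge0$ on $x(T)$. On $X\setminus x(T)$, \eqref{eq:strong} bounds $\ell_0$ below by a positive constant, so $\ell_t>0$ there for $t$ near $0$. Thus $\ell_t\ge0$ on $K=\conv X$ for $t$ near $0$. The patch is exposed by \eqref{eq:strong}.

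For the second assertion, let $L$ attain the maximum in \eqref{eq:es}, and assume that $0\in L\cap\inter K$. The first part, applied within $L$, gives a semialgebraic patch $(x(t),\ell_t)$ of $K\cap L$ of dimension $\se(K)$. On $L$, the linear function $\ell_t(0)-\ell_t$ is at most $\ell_t(0)$ times the gauge of $K$. By the Hahn--Banach theorem, $\ell_t$ has an affine extension that is nonnegative on $K$. Choose the extension whose gradient has least norm. It depends semialgebraically on $t$, so it is $C^2$ around points $t_0$ arbitrarily close to $0$. Moving the origin of the parameter to such a $t_0\in T$ gives the required patch.
\end{proof}

The next estimate says that no point near the patch lies in many of its thin caps. All cubes below are closed and nondegenerate.

\begin{lemma}\label{lem:vol}
For a curved patch of dimension $m$, there exist a cube $Q$ centered at $0$ and constants $R,C>0$ such that $\ell_t(x_0)>0$ for $t\in Q\setminus\{0\}$ and
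\begin{equation}\label{eq:vol}
\vol\{t\in Q:\ell_t(x)\le\varepsilon\}\le C\varepsilon^{m/2}\qquad\text{for all }\varepsilon>0,\ x\in K_0,
\end{equation}
where $K_0:=K\cap\B_R[x_0]$. If the patch is exposed, one can take $K_0=K$.
\end{lemma}

\begin{proof}
The function $\Phi(t,s):=\ell_t(x(s))$ is nonnegative and vanishes on the diagonal, so its gradient vanishes there. Differentiating along the diagonal gives $\nabla^2_{tt}\Phi=\nabla^2_{ss}\Phi$ at $(0,0)$. By continuity, for small $Q$ and $R$ and for all $x\in\B_R[x_0]$, the function $t\mapsto\ell_t(x)$ has Hessian at least $cI$ on $Q$. This proves the first claim.

If $x\in K_0$ and $\ell_t(x),\ell_{t'}(x)\le\varepsilon$, then $0\le\ell_{(t+t')/2}(x)\le\varepsilon-c\|t-t'\|^2/8$. The set in \eqref{eq:vol} therefore has diameter at most $\sqrt{8\varepsilon/c}$, which proves \eqref{eq:vol}. If the patch is exposed, shrink $Q$ so that $\ell_t\ge c'>0$ on $K\setminus\B_R[x_0]$ for all $t\in Q$. Then \eqref{eq:vol} also holds at those points, with a larger $C$.
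\end{proof}

\subsection{Logarithmic spikes and inconsistency}

Fix a curved patch of dimension $m\ge2p$, with $Q$, $R$ and $K_0$ as in Lemma~\ref{lem:vol}. A randomly located spike of height one can then have arbitrarily small gradient moments, even when $m=2p$.

\begin{lemma}[Spikes]\label{lem:spike}
Let $Q'\subset Q$ be a cube and let $\eta\in(0,1]$. For sufficiently large $Y$, the functions
\begin{equation}\label{eq:spike}
\beta_t(x):=\frac1{\log Y}\max_{1\le y\le Y}\Big\{\log y-\frac{y-1}\eta\,\ell_t(x)\Big\},\qquad t\in Q',
\end{equation}
have the following properties.
\begin{enumerate}[label=(\roman*)]
\item They are convex, $C^1$ and Lipschitz on $\R^d$, with a constant independent of $t$.
\item $0\le\beta_t\le1$ on $K$, $\beta_t(x(t))=1$, and $\beta_t(x)=0$ whenever $\ell_t(x)\ge\eta$.
\item If $t$ is uniform on $Q'$, then $\E\beta_t(x)\le\eta$ and $\E\|\nabla\beta_t(x)\|^p\le\eta$ for all $x\in K_0$.
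\end{enumerate}
\end{lemma}

\begin{proof}
The maximizer in \eqref{eq:spike} is unique. It equals $y^*=\min\{Y,\max\{1,\eta/\ell_t(x)\}\}$ when $\ell_t(x)>0$, and $y^*=Y$ otherwise. Hence $\nabla\beta_t(x)=-(y^*-1)\nabla\ell_t/(\eta\log Y)$, and (i) and (ii) follow.

Let $x\in K_0$. Both $\beta_t(x)$ and $\|\nabla\beta_t(x)\|$ are at most $Cy^*/\log Y$, where the constants in this proof do not depend on $x$, $t$ or $Y$. For $z\ge1$, \eqref{eq:vol} gives $\Pp(y^*>z)\le Cz^{-m/2}\le Cz^{-p}$. Consequently,
\[
\E(y^*)^p=1+\int_1^Ypz^{p-1}\,\Pp(y^*>z)\,dz\le1+Cp\log Y .
\]
Since $p>1$, the ratio $\|y^*\|_p/\log Y$ tends to $0$ as $Y\to\infty$, uniformly in $x\in K_0$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take an exposed patch of dimension $\ee(K)\ge2p$, so that $K_0=K$. Fix $\bar x\in K\setminus\{x_0\}$. After shrinking $Q$, we can choose $r>0$ and $0<\eta_0\le\min\{1,r^2/2\}$ such that $\ell_t\ge\eta_0$ on $\B_r[\bar x]$ for all $t\in Q$. For $j\ge1$, let $\beta^j_t$ be given by Lemma~\ref{lem:spike} with $Q'=Q$ and $\eta=\eta_0j^{-p}$. Let $\xi=(J,t)$, where $t$ is uniform on $Q$ and $J$ is an independent positive integer with $\Pp(J\ge j)=j^{-1/2}$. Define
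\begin{equation}\label{eq:bad}
\varphi_\xi(x):=\|x-\bar x\|^2-J\beta^J_t(x).
\end{equation}
This integrand is $C^1$ in $x$, is upper-$C^2$ with curvature modulus $2$, and vanishes at $\bar x$. Conditioning on $J$ gives $\E\|J\nabla\beta^J_t(x)\|^p\le1$ and $\E[J\beta^J_t(x)]\le r^2/2$ on $K$. Thus $\varphi\in\Up_p(K)$. Since the spikes vanish on $\B_r[\bar x]$, we also obtain $F(x)\ge\frac12\|x-\bar x\|^2$ on $K$, and $\vartheta=F(\bar x)=0$.

Write $\xi_i=(J_i,t_i)$. Evaluating $F_n$ at the points $x(t_i)$ gives $\vartheta_n\le D^2-\max_{i\le n}J_i/n$. Moreover,
\[
\Pp\Big(\max_{i\le n}J_i\le n^{3/2}\Big)\le\exp(-n^{1/4}/2).
\]
By the Borel--Cantelli lemma, $\vartheta_n\to-\infty$ almost surely. Since $F_n\ge0$ on $\B_r[\bar x]$, all minimizers of $F_n$ eventually lie outside this ball, where $F\ge r^2/2$.
\end{proof}

\begin{remark}[Two-stage form]
By \eqref{eq:spike}, the integrand \eqref{eq:bad} is the cost of a two-stage program with compact recourse, as in \cite[Example~3.6]{AJPT}. There is a single recourse variable, which ranges over an interval. The second-stage cost is affine in $x$ and strictly convex in that variable.
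\end{remark}

\subsection{Nested spikes and arbitrarily slow convergence}

If the patch is not exposed, \eqref{eq:vol} is available only near $x_0$. We must then cut the spikes off elsewhere, and for this we keep their height bounded. To compensate, we arrange that many sample functions have a spike at the same point.

\begin{lemma}[A common spike]\label{lem:nested}
Let $Q_*\subset Q$ be a cube, $N\in\N$ and $\eta\in(0,1]$. There is a finite family $\mathcal B$ of random convex $C^1$ functions whose maximum $u$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item $0\le u\le1$ on $K$, and $u(x)=0$ whenever $\min_{t\in Q_*}\ell_t(x)\ge\eta$.
\item $\E u(x)\le\eta$ and $\E\max_{\beta\in\mathcal B}\|\nabla\beta(x)\|^p\le\eta$ for all $x\in K_0$.
\item For any $N$ realizations $u_1,\dots,u_N$ of $u$, there exists $s\in Q_*$ such that $u_j(x(s))\ge1/2$ for all $j$.
\end{enumerate}
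\end{lemma}

\begin{proof}
We construct successively finer subdivisions $\mathcal P_1=\{Q_*\},\mathcal P_2,\dots,\mathcal P_{N+1}$ of $Q_*$ into cubes. Suppose that $\mathcal P_j$ is given, with $j\le N$. For each $Q'\in\mathcal P_j$, include in $\mathcal B$ one spike from Lemma~\ref{lem:spike}, with parameter $\eta/(N|\mathcal P_j|)$ and with center $t$ uniform on $Q'$. These spikes of level $j$ have a common deterministic Lipschitz constant, and $x(\cdot)$ is Lipschitz on $Q$. We can therefore choose a deterministic refinement $\mathcal P_{j+1}$ so fine that each of them satisfies $\beta_t(x(s))\ge1/2$ whenever $s$ and $t$ lie in a common cube of $\mathcal P_{j+1}$.

The parameters of all the spikes sum to $\eta$, so (i) and (ii) follow from Lemma~\ref{lem:spike}. For (iii), set $Q^1:=Q_*$. Given $Q^j\in\mathcal P_j$, consider the spike of level $j$ that $u_j$ has in $Q^j$. Let $Q^{j+1}\subset Q^j$ be a cube of $\mathcal P_{j+1}$ containing its center. Then $u_j(x(\cdot))\ge1/2$ on $Q^{j+1}$. The cubes are nested, so any $s\in Q^{N+1}$ has the required property.
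\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
Take a curved patch of dimension $\se(K)\ge2p$. Set $q(x):=\|x-x_0\|^2/R^2$ and $w_i:=20^{-i}$. For $i\ge1$, choose a cube $Q_i\subset Q\setminus\{0\}$ on which $q(x(t))\le w_i$. By Lemma~\ref{lem:vol}, there exist $R\ge r_1\ge r_2\ge\dots>0$ and $0<\eta_i\le r_i^2/(2R^2)$ such that
\begin{equation}\label{eq:away}
\ell_t\ge\eta_i\quad\text{on }\B_{r_i}[x_0]\quad\text{for all }t\in Q_i .
\end{equation}
Let $I$ be a random positive integer with $\Pp(I>i)=w_i$, so that $\Pp(I=i)=19w_i$. By the strong law of large numbers, we can choose $N_1<N_2<\cdots$ such that $\varepsilon_n\le\min\{w_i,\eta_i\}$ for $n\ge N_i$ and, with probability at least $1-2^{-i}$,
\begin{equation}\label{eq:freq}
\Pp_n(I=i)\ge10w_i\quad\text{and}\quad\Pp_n(I>i)\le2w_i\qquad\text{for all }n\ge N_i .
\end{equation}
Given $I=i$, draw $u$ from Lemma~\ref{lem:nested} with the data $(Q_i,N_{i+1},\eta_i)$. Let $\xi$ record $I$ and the centers of the spikes, and define
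\[
\varphi_\xi:=2q-\max\{q,u\}=\min\{q,2q-u\}.
\]

We first check the assumptions. The integrand is upper-$C^2$ with curvature modulus $4/R^2$, and $-1\le\varphi_\xi\le q$ on $K$. If $x\in K\setminus K_0$, then $q(x)>1\ge u(x)$, so $\varphi_\xi=q$ near $x$. If $x\in K_0$, then every Clarke subgradient of $\varphi_\xi$ at $x$ has norm at most $2\|\nabla q(x)\|+\max_{\beta\in\mathcal B}\|\nabla\beta(x)\|$. By Lemma~\ref{lem:nested}(ii), $\varphi\in\Up_p(K)$.

Given $I=i$, the function $u$ vanishes on $\B_{r_i}[x_0]$ by \eqref{eq:away}. On the rest of $K_0$, its mean is at most $\eta_i\le q/2$. Since $\varphi_\xi\ge q-u$, we conclude that $F\ge q/2$ on $K$ and $\vartheta=F(x_0)=0$.

By the Borel--Cantelli lemma, almost surely \eqref{eq:freq} holds for all large $i$. Fix such an $i$ and let $N_i\le n<N_{i+1}$. By Lemma~\ref{lem:nested}(iii), there exists $s\in Q_i$ such that $u(x(s))\ge1/2$ for each of the first $n$ samples with $I=i$. Hence
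\[
\vartheta_n\le F_n(x(s))\le2w_i-\tfrac12\cdot10w_i=-3w_i\le-\varepsilon_n .
\]
On $K\cap\B_{r_i}[x_0]$, the samples with $I\le i$ are nonnegative and the others are at least $-1$, so $F_n\ge-2w_i$ there. Every minimizer $x$ of $F_n$ therefore lies outside this ball, and $F(x)\ge q(x)/2\ge\eta_i\ge\varepsilon_n$.
\end{proof}

\section{Lipschitz moduli near the boundary}\label{sec:lip}

We return to the conclusion of \cite[Corollary~5.3]{AJPT} and make it quantitative on the ball. Let $\kappa_\delta(\xi)$ be the Lipschitz constant of $\varphi_\xi$ on $(1-\delta)\B$.

\begin{theorem}[Blow-up exponent]\label{thm:lip}
Let $d\ge2$, $m:=d-1$, $\gamma:=m/(p+\min\{p,m\})$ and $\delta\in(0,1/4]$. The following assertions hold with $C=C(d,p)$.
\begin{enumerate}[label=(\alph*)]
\item If $p\ne m$, every $\varphi\in\Up_p(\B)\cup\Lo_p(\B)$ satisfies $\|\kappa_\delta\|_p\le C\bs\delta^{-\gamma}$. If $p=m$, the bound holds with an additional factor $\log^2(1/\delta)$.
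\item There is a concave $\varphi\in\Up_p(\B)$ with $\varrho=0$, $\sigma\le C$, and $\kappa_\delta(\xi)\ge\delta^{-\gamma}$ for all $\xi$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), it suffices to treat $\hat h$ from \eqref{eq:hat} and $\delta=2^{-k}$, $k\ge1$. Set $\hat g:=g+g(0)$, and let $G(\xi)$ be the $L^p$ norm of $\hat g$ for the uniform probability on the unit sphere. By Fubini's theorem, $\|G\|_p\le2\bs$. We now fix $\xi$. Every subset of the sphere of measure $\mu>0$ contains a point $y$ with $\hat g(y)\le\mu^{-1/p}G$.

For a unit vector $z$ and $v\in\partial\hat h((1-\delta)z)$, write $v=az+\tau w$, where $\tau\ge0$ and $w\perp z$ is a unit vector. Since $\hat h\ge\hat h(0)$, we have $a\ge0$. Let $T(\delta)$ be the supremum of $(1-\delta)\tau$ over all such $z$ and $v$, and set $T(1):=0$. If $y$ is a unit vector at angle $\rho$ from $z$, then $\hat h((1-\delta)z)-\hat h((1-\delta)y)\le T(\delta)\rho+a\rho^2/2$. Subdividing arcs shows that $y\mapsto\hat h((1-\delta)y)$ is $T(\delta)$-Lipschitz for the angular distance.

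Take $y=z\cos\rho+w'\sin\rho$, where $w'\perp z$ is a unit vector and $\rho\le\sqrt\delta$. Since $\hat h$ is nondecreasing along rays,
\begin{align}
\tfrac12a\delta+\tau\langle w,w'\rangle\sin\rho
&\le\langle v,y-(1-\delta)z\rangle\le\hat h(y)-\hat h((1-2\delta)z)\notag\\
&\le2\delta\hat g(y)+\rho\,T(2\delta).\label{eq:key}
\end{align}
We use this inequality twice. For $r\le\sqrt\delta$, the points $y$ with $\rho\le r$ and $\langle w,w'\rangle\ge0$ have measure at least $cr^m$. Therefore
\begin{equation}\label{eq:radial}
\|v\|\le a+\tau\le Cr^{-m/p}G+\frac{2r}\delta T(2\delta)+2T(\delta).
\end{equation}
For $\alpha\in(0,1]$, the points $y$ with $\sqrt\delta/2\le\rho\le\sqrt\delta$ and $\langle w,w'\rangle\ge\cos\alpha$ have measure at least $c\alpha^{m-1}\delta^{m/2}$. Dividing \eqref{eq:key} by $\rho$ and using $\sin\rho\ge(1-\delta)\rho$, we obtain
\begin{equation}\label{eq:tang}
T(\delta)\cos\alpha\le T(2\delta)+C\alpha^{-(m-1)/p}\delta^{(p-m)/(2p)}G .
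\end{equation}

If $p<m$, fix $\alpha$ with $1/\cos\alpha<2^{(m-p)/(2p)}$. Iterating \eqref{eq:tang} gives $T(\delta)\le C\delta^{(p-m)/(2p)}G$. If $p\ge m$, use $\alpha=1/k$ at $\delta=2^{-k}$. Since $\prod_k\cos(1/k)>0$, this gives $T(\delta)\le CG$ for $p>m$, and $T(\delta)\le Ck^2G$ for $p=m$.

Now apply \eqref{eq:radial} with $r=\sqrt\delta$ if $p\le m$, and with $r=\delta^{p/(p+m)}$ if $p>m$. We get $\|v\|\le C\delta^{-\gamma}G$, with an additional factor $k^2$ when $p=m$. The bound extends to a subgradient $v'$ at an interior point of $(1-\delta)\B$: move from that point to the boundary in the direction $v'$ and use the monotonicity of $\partial\hat h$. Taking $L^p_\Pp$ norms proves (a).

For (b), let $\xi$ be uniform on the unit sphere, and set $b_\xi(x):=\delta^{-\gamma}(\langle\xi,x\rangle-1+2\delta)$ and
\[
\varphi_\xi(x):=\begin{cases}-\max\{b_\xi(x),0\},&p\le m,\\[1mm]
-\max\big\{b_\xi(x),\|x-\langle\xi,x\rangle\xi\|\big\},&p>m.\end{cases}
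\]
The slope on the segment from $(1-2\delta)\xi$ to $(1-\delta)\xi$ has modulus $\delta^{-\gamma}$. Fix $x\in\B$. In the first case, $b_\xi$ is active at $x$ only if $\langle\xi,x\rangle\ge1-2\delta$, which has probability at most $C\delta^{m/2}=C\delta^{p\gamma}$. In the second case, it is active only if $\langle\xi,x\rangle\ge1/2$ and $\|x-\langle\xi,x\rangle\xi\|\le2\delta^{1-\gamma}$, which has probability at most $C\delta^{m(1-\gamma)}=C\delta^{p\gamma}$. The subgradients have norm at most $\delta^{-\gamma}$ when $b_\xi$ is active, and at most $1$ otherwise. Hence $\sigma\le C$.
\end{proof}

\begin{remark}
Choosing $\delta$ at random in (b), with $\E\delta^{-\gamma}=+\infty$, gives a single $\varphi\in\Up_p(\B)$ whose Lipschitz constant on $\B$ is not integrable. Thus Theorem~\ref{thm:main}(c) covers integrands outside the classical Lipschitz theory, already on the disk.
\end{remark}

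\section{The lower-$C^2$ case}\label{sec:lower}

Changing the sign of the examples in Section~\ref{sec:counter} shows that uniform convergence fails, or is slow, for $\Lo_p(K)$ as well. However, the spikes then point upward, and minimization only needs a bound on $F-F_n$ from above.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that, for every convex body $K\subset\R^d$, every $\varphi\in\Lo_2(K)$, and every measurable minimizer $\hat x_n$ of $F_n$ on $K$,
\[
\E F(\hat x_n)-\vartheta\le\E\max_K(F-F_n)\le C\bs D\sqrt{\frac{d\log(ed)}n}.
\]
\end{theorem}

\begin{proof}
The first inequality follows from $\E\vartheta_n\le\vartheta$. For the second, place $\bar x=0$ at the center of John's ellipsoid $\mathcal E$, so that $\mathcal E\subset K\subset d\mathcal E$. By \eqref{eq:hat}, $\varphi=\hat h+h(0)+\langle v_0,\cdot\rangle-\frac\varrho2\|\cdot\|^2$. The last three terms contribute at most $2\bs D/\sqrt n$, so it remains to treat $\hat h$. Note that $\|\hat h(x)-\hat h(y)\|_2\le3\bs\|x-y\|$.

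Let $\pm a_1,\dots,\pm a_d$ be the endpoints of the axes of $\mathcal E$, and set $W:=d^{-1/2}\max_{i,\pm}\hat h(\pm a_i)$. Then $\|W\|_2\le5\bs D$. Since $\mathcal E/d\subset d^{-1/2}\conv\{\pm a_i\}$, convexity gives $\hat h\le W$ on $\mathcal E/d$.

For $x\in K$, let $\pi_0:=0$. For $k\ge1$, choose
\[
\pi_k\in(1-2^{-k})x+\frac{2^{-k}}{3d}\,\mathcal E\subset K
\]
from a fixed net of $d\mathcal E$ with at most $(1+6d^22^k)^d$ points. Set $\lambda_k:=1/(2^{k+1}-1)\in[2^{-k-1},2^{-k}]$. Since $1-2^{-k}=(1-\lambda_k)(1-2^{-k-1})$, we have $\pi_k\in(1-\lambda_k)\pi_{k+1}+\lambda_k\mathcal E/d$. As $\hat h$ is convex and nonnegative,
\[
Z_k(x):=\hat h(\pi_{k+1})-\hat h(\pi_k)+2^{-k}W\ge0 .
\]
Moreover, $\|Z_k(x)\|_2\le11\cdot2^{-k}\bs D$ and $\sum_{k\ge0}Z_k(x)=\hat h(x)+2W$. As $x$ varies, $Z_k(x)$ ranges over at most $M_k:=(1+12d^22^k)^{2d}$ random variables.

Nonnegative variables have sub-Gaussian lower tails \cite{Maurer}. Indeed, $e^{-z}\le1-z+z^2/2$ for $z\ge0$, so $\E e^{\lambda(\E Z-Z)}\le e^{\lambda^2\E Z^2/2}$ whenever $Z\ge0$ and $\lambda\ge0$. Hence
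\[
\E\max_{x\in K}(\Pp-\Pp_n)Z_k(x)\le11\cdot2^{-k}\bs D\sqrt{\frac{2\log M_k}n}.
\]
Summing over $k$, and using monotone convergence and $\E(\Pp-\Pp_n)W=0$, completes the proof.
\end{proof}

\section{Applications to structured feasible sets}\label{sec:app}

Polytopes have $\ee=\se=0$, and Euclidean balls have $\ee=\se=d-1$. For other sets, $\se$ can be found by counting the parameters on which the faces depend.

\begin{lemma}\label{lem:faces}
Let $K$ be a semialgebraic convex body. Let $\pi$ be a semialgebraic map on $\bd K$ whose fibers are the relative interiors of the proper faces, and let $r:=\dim\pi(\bd K)$. Suppose that $\pi$ is smooth and has constant rank $r$ on some smooth manifold $\Sigma$ that is a union of fibers. Then $\se(K)=r$.
\end{lemma}

\begin{proof}
A point $x\in K\cap L$ is extreme in $K\cap L$ if and only if $L$ meets the smallest face of $K$ containing $x$ only at $x$. Thus, unless $L$ is a point, $\ext(K\cap L)$ lies in $\bd K$ and $\pi$ is injective on it. This gives $\se(K)\le r$.

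Conversely, fix $x\in\Sigma$. The affine hull of its face misses $\inter K$. We can therefore choose $L$ through $x$ that is complementary to this hull and meets $\inter K$. By transversality, $L\cap\Sigma$ is a manifold of dimension $r$ near $x$. The direction spaces of the faces are the kernels of the derivative of $\pi|_\Sigma$, so they remain complementary to $L$ near $x$. All points of $L\cap\Sigma$ near $x$ are thus extreme in $K\cap L$.
\end{proof}

\begin{example}[Group-sparsity constraints]
Let $K:=\{x\in(\R^b)^k:\sum_{i=1}^k\|x_i\|\le1\}$. Its extreme points form $k$ spheres, so $\ee(K)=b-1$. The face of a boundary point is determined by the directions of its nonzero blocks. Lemma~\ref{lem:faces}, with $\Sigma$ the set of boundary points having no zero block, gives $\se(K)=k(b-1)$.

For $p=2$, SAA is therefore consistent for all $\varphi\in\Up_2(K)$ exactly when the groups have size $b\le4$, whatever their number. It has a guaranteed rate exactly when $k(b-1)\le3$. The case $b=2$ is the $\ell_1$-ball of $\mathbb C^k$, which lies in the middle regime for every $k\ge4$.
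\end{example}

\begin{example}[Semidefinite constraints]
Let $K$ be the set of real symmetric positive semidefinite $k\times k$ matrices of trace one, with $k\ge2$, regarded as a body in its affine hull. Its extreme points are the projections of rank one, so $\ee(K)=k-1$. The face of a matrix is determined by its range, and the subspaces of dimension $j$ form a manifold of dimension $j(k-j)$. Lemma~\ref{lem:faces}, with $\Sigma$ the set of matrices in $K$ of rank $\lfloor k/2\rfloor$, gives $\se(K)=\lfloor k^2/4\rfloor$. For $p=2$ we obtain the following table.
\begin{center}
\begin{tabular}{c|c|c|l}
$k$&$\ee(K)$&$\se(K)$&worst case of SAA over $\Up_2(K)$\\\hline
$3$&$2$&$2$&rate $n^{-1/2}$\\
$4$&$3$&$4$&consistent, but arbitrarily slow\\
$5$&$4$&$6$&inconsistent
\end{tabular}
\end{center}
\end{example}

\section{Concluding comments}

On a semialgebraic convex body, and for $1<p<\infty$, Theorem~\ref{thm:main} identifies exactly when pointwise subgradient moments can replace an integrable Lipschitz modulus in the SAA analysis of upper-$C^2$ integrands. The extreme points of the body decide consistency, and those of its sections decide whether there is a rate. Outside these ranges an additional hypothesis is needed, such as the moments on an open set used in \cite{AJPT}. We have not treated $p=1$, nor determined the logarithmic factor in Theorem~\ref{thm:lip} when $p=d-1$. For bodies that are not semialgebraic, Remark~\ref{rem:general} gives a sufficient condition, and we do not know an exact criterion.

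\end{document}
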